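# WHEN A LINEAR TILT OF THE NUCLEAR NORM BEATS THE TREEWIDTH BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sparse affine rank minimization over the reals through the convex objective $\|\mathbf W\|_*+\operatorname{trace}\{\mathbf Q^{\mathrm T}\mathbf W\}$. The tilt $\mathbf Q$ may depend on the sparsity pattern but not on the data, and auxiliary rows and columns are allowed. The method of Madani, Sojoudi, Fazelnia and Lavaei makes every minimizer have rank at most the treewidth plus one. We show that the room for improvement depends on the margin $\varepsilon=1-\|\mathbf Q\|$. For a sufficiently small margin, the bound can be replaced by twice the generic completion rank, and hence by 4 for planar patterns. Neither number can be lowered in general. In contrast, for every $t\geq2$ and $0<\varepsilon<1$, we construct a pattern of treewidth $t$ and size $O(t^7\varepsilon^{-3})$ on which no tilt with margin $\varepsilon$ improves on $t+1$, although rank-2 completions always exist. For a pattern with $m$ rows and two entries per column, we also locate a phase transition. At $\varepsilon=m^{-\alpha}$, the best guarantee grows polynomially if $0<\alpha<1$, grows nearly logarithmically if $\alpha=1$, and is $\Theta(\alpha/(\alpha-1))$ for large $m$ if $\alpha>1$.

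**1. Introduction.** Consider the problem of finding a low-rank matrix $\mathbf W\in\mathbb R^{m\times r}$ such that

$$\operatorname{trace}\{\mathbf N_i\mathbf W\}\leq c_i,\qquad i=1,\ldots,N. \tag{1.1}$$

The entries of $\mathbf W$ that occur in these constraints are the edges of a bipartite graph $\mathcal B$, called the pattern. Madani, Sojoudi, Fazelnia and Lavaei [1, Theorem 7.5] propose adding a linear term to the nuclear norm:

$$\|\mathbf W\|_*+\operatorname{trace}\{\mathbf Q^{\mathrm T}\mathbf W\}. \tag{1.2}$$

They bound the rank of every minimizer in terms of $\mathcal B$ and the support of $\mathbf Q$. With their enriched supergraphs, this leads to the guarantee $\operatorname{tw}(\mathcal B)+1$ for all data (see Lemma 3.5). The purpose of this paper is to find out how much more can be gained by designing the *values* of $\mathbf Q$.

The answer depends on how close the spectral norm of $\mathbf Q$ is to 1. If $\|\mathbf Q\|\leq1-\varepsilon$, then (1.2) lies between $\varepsilon\|\mathbf W\|_*$ and $2\|\mathbf W\|_*$, so $1/\varepsilon$ acts as a condition number of the objective. Let $\operatorname{rk}_\varepsilon(\mathcal B)$ denote the best rank guarantee available under this restriction. A formal definition is given in Section 2.

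**1.1. Earlier Work.** The classical recovery theorems for the nuclear norm assume a low-rank ground truth and sufficiently many random measurements [2, 3]. Weighted nuclear norms have also been studied, with weights obtained from earlier iterates [4] or from prior knowledge of the solution [5]. Guarantees for arbitrary data are usually stated in terms of the number of constraints [6] or the treewidth [1, 7].

Much lower ranks are known to be feasible. All data on $\mathcal B$ have a completion of rank at most $2\operatorname{gcr}(\mathcal B)$, where gcr is the generic completion rank [8, 9]. This parameter is at most the degeneracy of $\mathcal B$, and at most 2 if $\mathcal B$ is planar [9, 10]. These algebraic results do not concern the minimizers of (1.2). The support-based bounds of [1] cannot match them either: by the minor monotonicity proved in [11], those bounds are at least $t$ for every $\mathbf Q$ whenever $\mathcal B$ has a $K_{t+1}$ minor. We are not aware of earlier results relating the worst-case rank of the minimizers of (1.2) to the margin.

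**1.2. Contributions.** We prove the following.

1. For every pattern and all sufficiently small $\varepsilon$, we have $\operatorname{gcr}(\mathcal B)\leq\operatorname{rk}_\varepsilon(\mathcal B)\leq2\operatorname{gcr}(\mathcal B)$ (Theorem 3.2). For every $\varepsilon\in(0,1)$, a $d$-degenerate pattern with $n$ vertices satisfies $\operatorname{rk}_\varepsilon(\mathcal B)=O(d+\ln n+\varepsilon n)$ (Theorem 3.3).
2. For each fixed $t\geq2$, there are arbitrarily large $n$-vertex patterns of treewidth $t$ whose best guarantee is exactly $t+1$ when $\varepsilon\geq C_tn^{-1/3}$, and exactly 2 when $\varepsilon\leq c_t/n$ (Theorem 5.1).
3. On a pattern with $m$ rows and two entries per column, the best guarantee passes from polynomial growth to boundedness at $\varepsilon=m^{-1}$. On the bounded side, we determine it within a factor of 4 (Corollary 6.2).

The upper bounds hold for every minimizer. The lower bounds hold for every tilt with the given margin and any number of auxiliary rows and columns, and they provide data for which *all* minimizers have high rank.

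**1.3. Simple Illustrative Examples.**

EXAMPLE 1. Suppose that each column has at most two known entries. Linear interpolation in the row index gives a completion $W_{ij}=x_j+iy_j$ of rank at most 2. The treewidth can nevertheless be $m-1$. All patterns used in Sections 4–6 are of this kind.

EXAMPLE 2. Let all entries of a $2d\times2d$ matrix be known except for its last $d\times d$ diagonal block. This pattern is $d$-degenerate. If the first diagonal block is zero and the off-diagonal blocks are identities, every completion has rank $2d$. For $d=2$, the pattern is planar: draw the first block as a 4-cycle, with the last two rows inside it and the last two columns outside.

**2. Notations and Definitions.** The spectral, Frobenius and nuclear norms are written as $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $\langle\cdot,\cdot\rangle$ is the standard inner product. The principal submatrix of $\mathbf X$ indexed by $J$ is $\mathbf X(J)$.

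A pattern $\mathcal B$ has $m$ rows, $r$ columns, $n=m+r$ vertices and a nonempty edge set $\mathcal E_{\mathcal B}$. The space of $m\times r$ matrices supported on $\mathcal E_{\mathcal B}$ is $\mathcal L_{\mathcal B}$. A graph is $d$-degenerate if each of its nonempty subgraphs has a vertex of degree at most $d$. Throughout, $0<\varepsilon<1$.

**Optimization D:** *Given $\mathbf W^{\rm ref}\in\mathbb R^{m\times r}$ and a tilt $\mathbf Q\in\mathbb R^{\bar m\times\bar r}$, where $\bar m\geq m$ and $\bar r\geq r$, this is the problem*

$$\begin{aligned}
\underset{\overline{\mathbf W}\in\mathbb R^{\bar m\times\bar r}}{\text{minimize}}\quad&\|\overline{\mathbf W}\|_*+\operatorname{trace}\{\mathbf Q^{\mathrm T}\overline{\mathbf W}\}\\
\text{subject to}\quad&\overline W_{ij}=W^{\rm ref}_{ij},\qquad(i,j)\in\mathcal E_{\mathcal B}.
\end{aligned}\tag{2.1}$$

This is problem (7.6) of [1] with isolated vertices added to the pattern. As in [1], the leading $m\times r$ block of a solution is called a *subsolution*.

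DEFINITION 2.1. *A tilt has **margin** $\varepsilon$ if $\|\mathbf Q\|\leq1-\varepsilon$. It **enforces** rank $k$ on $\mathcal B$ if, for every $\mathbf W^{\rm ref}$, all subsolutions have rank at most $k$. It **admits** rank $k$ if, for every $\mathbf W^{\rm ref}$, at least one subsolution has rank at most $k$. The least rank enforced by a tilt with margin $\varepsilon$ is denoted by $\operatorname{rk}_\varepsilon(\mathcal B)$.*

A positive margin makes the objective coercive. Its minimum under the constraints (1.1) is therefore attained whenever they are feasible, and each minimizer solves Optimization D for its own entries. Hence, our upper bounds apply directly to (1.1), without a reference point.

DEFINITION 2.2 (gcr). *The generic completion rank $\operatorname{gcr}(\mathcal B)$ is the least $k$ for which there are $\mathbf P_1\in\mathbb R^{m\times k}$ and $\mathbf P_2\in\mathbb R^{r\times k}$ such that no nonzero $\mathbf\Lambda\in\mathcal L_{\mathcal B}$ satisfies both $\mathbf P_1^{\mathrm T}\mathbf\Lambda=0$ and $\mathbf\Lambda\mathbf P_2=0$.*

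This is the tangent-space form of the definition in [9]. It says that the map sending $(\mathbf P_1,\mathbf P_2)$ to the entries of $\mathbf P_1\mathbf P_2^{\mathrm T}$ on $\mathcal E_{\mathcal B}$ has a surjective differential at some point.

DEFINITION 2.3. *For a simple graph $\mathcal H$, the pattern $\mathcal H^{(\mu)}$ has one row for each vertex and $\mu$ columns for each edge. A column belonging to the edge $\{i,j\}$ is adjacent to rows $i$ and $j$ only.*

**3. Low-Rank Solutions via Tilts of Small Margin.** The tilts in this section make two fixed subspaces inexpensive. This resembles the weighting in [5], except that the subspaces carry no information about the data.

LEMMA 3.1. *Let $\mathbf U\in\mathbb R^{m\times b}$ and $\mathbf V\in\mathbb R^{r\times a}$ have orthonormal columns, where $a$ or $b$ may be zero. Suppose that $\beta>0$ and*

$$\|\mathbf U^{\mathrm T}\mathbf\Lambda\|_F^2+\|\mathbf\Lambda\mathbf V\|_F^2\geq\beta\|\mathbf\Lambda\|_F^2\qquad\text{for all }\mathbf\Lambda\in\mathcal L_{\mathcal B}. \tag{3.1}$$

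*Then the tilt*

$$\mathbf Q=(1-\varepsilon)\begin{bmatrix}0_{m\times r}&\mathbf U\\\mathbf V^{\mathrm T}&0_{a\times b}\end{bmatrix}$$

*has margin $\varepsilon$, and every solution of Optimization D has rank at most $(a+b)(1+2\varepsilon/\beta)$.*

*Proof.* The tilt has $a+b$ nonzero singular values, all equal to $1-\varepsilon$. Consider a solution of rank $k$. By optimality, there is $\mathbf\Lambda\in\mathcal L_{\mathcal B}$, with zero-padded version $\overline{\mathbf\Lambda}$, such that $\mathbf M=\overline{\mathbf\Lambda}-\mathbf Q$ is a subgradient of the nuclear norm at this solution. Thus $\|\mathbf M\|\leq1$, and at least $k$ singular values of $\mathbf M$ equal 1.

The first block row of $\mathbf M$ gives $\mathbf\Lambda\mathbf\Lambda^{\mathrm T}+(1-\varepsilon)^2\mathbf U\mathbf U^{\mathrm T}\preceq\mathbf I$, so $\|\mathbf U^{\mathrm T}\mathbf\Lambda\|_F^2\leq2\varepsilon b$. The first block column similarly gives $\|\mathbf\Lambda\mathbf V\|_F^2\leq2\varepsilon a$. Since $\mathbf Q$ has rank $a+b$, at least $k-a-b$ singular values of $\mathbf\Lambda$ are at least 1. Therefore,

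$$k-a-b\leq\|\mathbf\Lambda\|_F^2\leq2\varepsilon(a+b)/\beta.\qquad\square$$

THEOREM 3.2. *For every pattern $\mathcal B$ and all sufficiently small $\varepsilon$,*

$$\operatorname{gcr}(\mathcal B)\leq\operatorname{rk}_\varepsilon(\mathcal B)\leq2\operatorname{gcr}(\mathcal B).$$

*In particular, some tilt enforces rank $2d$ if $\mathcal B$ is $d$-degenerate, and rank 4 if $\mathcal B$ is planar. Neither number can be lowered for its class of patterns.*

*Proof.* Let $k=\operatorname{gcr}(\mathcal B)$, and take orthonormal bases $\mathbf U,\mathbf V$ of the column spaces of the matrices in Definition 2.2. By compactness, (3.1) holds for some $\beta>0$. Lemma 3.1 gives the upper bound when $\varepsilon<\beta/(4k)$. By Sard's theorem, the data having a completion of rank less than $k$ form a null set, which proves the lower bound.

If $\mathcal B$ is $d$-degenerate, take Vandermonde matrices $\mathbf P_1,\mathbf P_2$ with $d$ columns and distinct nodes. A nonzero $\mathbf\Lambda\in\mathcal L_{\mathcal B}$ has a nonzero row or column with at most $d$ nonzero entries, so $\operatorname{gcr}(\mathcal B)\leq d$. Planar bipartite graphs are $(2,2)$-stress free [10], which means that $\operatorname{gcr}(\mathcal B)\leq2$. Sharpness follows from Example 2. □

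The next theorem controls the margin explicitly.

THEOREM 3.3. *Suppose that $\mathcal B$ has an orientation with all outdegrees at most $d$ and with $h$ vertices of positive indegree. For an absolute constant $C$ and every $\varepsilon$,*

$$\operatorname{rk}_\varepsilon(\mathcal B)\leq C(d+\ln n+\varepsilon h).$$

*This bound is achieved by a tilt of rank at most $C(d+\ln n)$.*

*Proof.* Set $D=\lceil2d+\ln n\rceil$ and $s=400D$. Let $\iota_u$ be 1 if the vertex $u$ has positive indegree, and 0 otherwise. Define vertex weights by

$$\omega_u=\iota_u+\frac1D\sum_{z\to u}\omega_z.$$

The linear part of this system is nonnegative and has column sums at most $1/2$. Hence, there is a nonnegative solution with $\sum_u\omega_u\leq2h$ and $\max_u\omega_u\leq1+2h/D$.

Call an in-neighbor $z$ of $u$ *light* if $\omega_z\leq\omega_u/16$. Call all other neighbors of $u$, including its out-neighbors, *main*. Since $\sum_{z\to u}\omega_z\leq D\omega_u$, there are at most $16D+d\leq16.5D$ main neighbors.

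For an $s\times q$ standard Gaussian matrix $\mathbf G$ and a fixed matrix $\mathbf\Sigma$, each of the inequalities

$$\sigma_{\min}(\mathbf G)\geq\sqrt s-\sqrt q-x,\qquad\|\mathbf G\mathbf\Sigma\|\leq\|\mathbf\Sigma\|_F+(\sqrt s+x)\|\mathbf\Sigma\|$$

fails with probability at most $e^{-x^2/2}$; see [12, Theorem II.13] and [13, Propositions 10.1 and 10.3]. Put $p_v=\sqrt{\omega_v/s}\,g_v$, where the $g_v\in\mathbb R^s$ are independent standard Gaussian vectors, and take $x=\sqrt{2D}$. Because $(2n+1)e^{-D}<1$, some outcome satisfies, for all vertices $u$ and all coefficients $\lambda_v$,

$$\Big|\sum_{v\text{ main}}\lambda_vp_v\Big|^2\geq\frac49\sum_{v\text{ main}}\omega_v\lambda_v^2,\qquad\Big|\sum_{v\text{ light}}\lambda_vp_v\Big|^2\leq\frac{\omega_u}9\sum_{v\text{ light}}\lambda_v^2, \tag{3.2}$$

as well as $\|\mathbf P\|^2\leq2(1+2h/D)$, where $\mathbf P$ has the rows $p_v^{\mathrm T}$.

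Split $\mathbf P$ into blocks $\mathbf P_1,\mathbf P_2$ for the two sides of $\mathcal B$. Regard $\mathbf\Lambda\in\mathcal L_{\mathcal B}$ as a function on the edges, and set $\Omega=\sum_{u\to v}\omega_v\Lambda_{uv}^2\geq\|\mathbf\Lambda\|_F^2$. The columns of $\mathbf P_1^{\mathrm T}\mathbf\Lambda$ and the rows of $\mathbf\Lambda\mathbf P_2$ are the vectors $\sum_v\Lambda_{uv}p_v$. By (3.2), their main parts have total squared norm at least $4\Omega/9$, and their light parts have total squared norm at most $\Omega/9$. The triangle inequality yields

$$\|\mathbf P_1^{\mathrm T}\mathbf\Lambda\|_F^2+\|\mathbf\Lambda\mathbf P_2\|_F^2\geq\|\mathbf\Lambda\|_F^2/9.$$

Orthonormal bases of the two column spaces thus satisfy (3.1) with $a+b\leq800D$ and $1/\beta=18(1+2h/D)$. Lemma 3.1 completes the proof. □

THEOREM 3.4. *Let $\mathcal H$ have $m$ vertices and a proper coloring with $\chi$ colors, and let $k\geq2$ be an integer. If*

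$$\varepsilon<\big(32k^2m\chi^{2/(k-1)}\big)^{-1},$$

*then $\operatorname{rk}_\varepsilon(\mathcal H^{(\mu)})\leq k$ for every $\mu$.*

*Proof.* Set $L=\lceil\chi^{1/(k-1)}\rceil$, and assign distinct points of $\{0,1/L,\ldots,(L-1)/L\}^{k-1}$ to the colors. Let row $i$ of $\mathbf P\in\mathbb R^{m\times k}$ consist of 1 followed by the point assigned to the color of $i$. Then $\|\mathbf P\|^2\leq km$.

Two adjacent rows contain a $2\times2$ submatrix whose determinant has modulus at least $1/L$ and whose norm is at most 2. Hence, $\|\mathbf P^{\mathrm T}\mathbf\Lambda\|_F\geq\|\mathbf\Lambda\|_F/(2L)$ for every $\mathbf\Lambda$ supported on the pattern. Lemma 3.1 applies with $a=0$, $b\leq k$ and $1/\beta=4L^2km$. Since $L\leq2\chi^{1/(k-1)}$, the resulting bound is less than $k+1$. □

For comparison, we record how the construction of [1] adapts to a bipartite objective.

LEMMA 3.5. *For every $\mathcal B$ and $\varepsilon$, we have $\operatorname{rk}_\varepsilon(\mathcal B)\leq\operatorname{tw}(\mathcal B)+1$.*

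*Proof.* By [1, Theorem 3.5] and the bound $\operatorname{OS}\leq\operatorname{msr}$ of [14], the pattern has a supergraph $\overline{\mathcal G}$ with the following property. A positive semidefinite matrix has nullity at most $\operatorname{tw}(\mathcal B)+1$ if its graph is a spanning subgraph of $\overline{\mathcal G}$ containing all the added edges.

Assign the added vertices to either side, and subdivide each added edge whose ends lie on the same side. Give $\mathbf Q$ small nonzero entries exactly on the resulting new edges. For the subgradient $\mathbf M=\overline{\mathbf\Lambda}-\mathbf Q$ at a solution, the matrix $\left[\begin{smallmatrix}\mathbf I&\mathbf M\\\mathbf M^{\mathrm T}&\mathbf I\end{smallmatrix}\right]$ is positive semidefinite, and its nullity is at least the rank of the solution. Eliminating the subdividing vertices by a Schur complement preserves this nullity and gives a matrix of the kind described above. □

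**4. Connection Between Tilts and Edgewise Domination.** This section develops the tools for the lower bounds. Fix a graph $\mathcal H$ with $m$ vertices and a tilt with margin $\varepsilon$ that admits rank $k$ on $\mathcal H^{(\mu)}$. Define

$$\mathbf T=\begin{bmatrix}\mathbf I&\mathbf Q\\\mathbf Q^{\mathrm T}&\mathbf I\end{bmatrix}\succ0.$$

By the semidefinite representation of the nuclear norm [2], Optimization D amounts to minimizing $\langle\mathbf T,\mathbf X\rangle$ over matrices $\mathbf X\succeq0$ whose off-diagonal block $\overline{\mathbf W}$ agrees with the data. Let $\mathbf R$ be the leading $m\times m$ block of $\mathbf T^{-1}$. It is a principal submatrix of $(\mathbf I-\mathbf Q\mathbf Q^{\mathrm T})^{-1}$, so

$$\mathbf I\preceq\mathbf R\preceq\varepsilon^{-1}\mathbf I. \tag{4.1}$$

In both lemmas below, $J$ is a set of rows such that $|J|^2\leq\mu$ and the subgraph of $\mathcal H$ induced by $J$ has no isolated vertex. The edge set of this subgraph is $\mathcal F$, and $\mathbf A=\mathbf R(J)^{-1}$.

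LEMMA 4.1. *For every $\mathbf Y_0\succeq0$ indexed by $J$, there is $\mathbf Y\succeq0$ such that*

$$\operatorname{rank}\{\mathbf Y\}\leq k,\qquad\langle\mathbf A,\mathbf Y\rangle\leq\langle\mathbf A,\mathbf Y_0\rangle,\qquad\mathbf Y(e)\succeq\mathbf Y_0(e)\quad\text{for all }e\in\mathcal F.$$

*Proof.* For $\eta>0$, minimize

$$\langle\mathbf A,\mathbf Y\rangle-\eta\sum_{e\in\mathcal F}\ln\det\big(\mathbf Y(e)-\mathbf Y_0(e)\big)$$

over all $\mathbf Y\succeq0$ with $\mathbf Y(e)\succ\mathbf Y_0(e)$ for $e\in\mathcal F$. The sublevel sets are compact, so there is a minimizer $\mathbf Y_1$. Let $\mathbf S_e=\eta(\mathbf Y_1(e)-\mathbf Y_0(e))^{-1}$, and let $\mathbf S\succ0$ be the sum of these $2\times2$ blocks, each in its own position. The optimality conditions are

$$\mathbf\Phi:=\mathbf A-\mathbf S\succeq0,\qquad\langle\mathbf\Phi,\mathbf Y_1\rangle=0.$$

Moreover,

$$\langle\mathbf S,\mathbf Y_1\rangle=\langle\mathbf S,\mathbf Y_0\rangle+2\eta|\mathcal F|\leq\langle\mathbf A,\mathbf Y_0\rangle+2\eta|\mathcal F|. \tag{4.2}$$

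Write $\mathbf S_e=\mathbf L_e\mathbf L_e^{\mathrm T}$ with $\mathbf L_e$ invertible. Collecting these factors gives $\mathbf S=\mathbf L\mathbf L^{\mathrm T}$, where $\mathbf L$ has $q=2|\mathcal F|$ columns and column $l$ belongs to an edge $e_l$.

We now use the repeated columns of the pattern. Let the columns of $\mathbf Z_1$ be the coordinate vectors of $J$ in $\mathbb R^{\bar m+\bar r}$. Choose the $q$ columns of $\mathbf Z_2$ successively, with column $l$ supported on the $\mu$ coordinates belonging to $e_l$, so that

$$\mathbf Z_1^{\mathrm T}\mathbf T^{-1}\mathbf Z_2=0,\qquad\mathbf Z_2^{\mathrm T}\mathbf T^{-1}\mathbf Z_2=\mathbf I.$$

This is possible because each choice is subject to at most $|J|+q-1<\mu$ homogeneous linear equations, followed by a normalization.

For $\mathbf Z=[\mathbf Z_1\ \mathbf Z_2]$, the projection inequality $\mathbf T\succeq\mathbf Z(\mathbf Z^{\mathrm T}\mathbf T^{-1}\mathbf Z)^{-1}\mathbf Z^{\mathrm T}$ reads $\mathbf T\succeq\mathbf Z_1\mathbf A\mathbf Z_1^{\mathrm T}+\mathbf Z_2\mathbf Z_2^{\mathrm T}$. Hence,

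$$\begin{aligned}
\mathbf\Psi&:=\mathbf T-\mathbf Z_1\mathbf L\mathbf Z_2^{\mathrm T}-\mathbf Z_2\mathbf L^{\mathrm T}\mathbf Z_1^{\mathrm T}\\
&\succeq\mathbf Z_1\mathbf\Phi\mathbf Z_1^{\mathrm T}+(\mathbf Z_2-\mathbf Z_1\mathbf L)(\mathbf Z_2-\mathbf Z_1\mathbf L)^{\mathrm T}\succeq0.
\end{aligned}\tag{4.3}$$

The matrix $\mathbf F=\mathbf T^{-1}(\mathbf Z_1\mathbf A+\mathbf Z_2\mathbf L^{\mathrm T})$ satisfies

$$\mathbf Z_1^{\mathrm T}\mathbf F=\mathbf I,\qquad\mathbf Z_2^{\mathrm T}\mathbf F=\mathbf L^{\mathrm T},\qquad\mathbf F^{\mathrm T}\mathbf\Psi\mathbf F=\mathbf\Phi.$$

Take the data from the off-diagonal block of $\mathbf X^{\rm ref}=\mathbf F\mathbf Y_1\mathbf F^{\mathrm T}$. Then $\langle\mathbf\Psi,\mathbf X^{\rm ref}\rangle=0$. Since $\mathbf T-\mathbf\Psi$ is supported on prescribed entries, every optimal $\mathbf X$ also satisfies $\langle\mathbf\Psi,\mathbf X\rangle=0$.

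Choose an optimal $\mathbf X$ whose subsolution has rank at most $k$, and put $\mathbf Y_2=\mathbf X(J)$. By (4.3),

$$\langle\mathbf\Phi,\mathbf Y_2\rangle=0,\qquad\mathbf Z_1^{\mathrm T}\mathbf X\mathbf Z_2=\mathbf Y_2\mathbf L.$$

The matrix $\mathbf Z_1^{\mathrm T}\mathbf X\mathbf Z_2$ is obtained from the subsolution by left and right multiplication, and $\mathbf L$ has full row rank. Thus $\operatorname{rank}\{\mathbf Y_2\}\leq k$.

For $i\in e_l$, the $(i,l)$ entry of $\mathbf Z_1^{\mathrm T}\mathbf X\mathbf Z_2$ is fixed by the data. Comparison with $\mathbf X^{\rm ref}$ gives $\mathbf Y_2(e)\mathbf L_e=\mathbf Y_1(e)\mathbf L_e$, so $\mathbf Y_2(e)=\mathbf Y_1(e)\succeq\mathbf Y_0(e)$. It follows that $\langle\mathbf A,\mathbf Y_2\rangle=\langle\mathbf S,\mathbf Y_1\rangle$, which is bounded by (4.2). Because $\mathbf A\succ0$, the matrices $\mathbf Y_2$ have a limit point as $\eta\to0$. This limit has the required properties. □

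The next lemma uses a form of scaled diagonal dominance. The relation of this notion to sums of $2\times2$ blocks is studied in [15].

LEMMA 4.2. *Suppose that $\mathbf A=\mathbf\Phi+\mathbf D(\mathbf I+\mathbf E)\mathbf D$, where $\mathbf\Phi\succeq0$, $\mathbf D$ is positive diagonal, $\|\mathbf E\|_F<1$, and the off-diagonal support of $\mathbf E$ lies in $\mathcal F$. If $K\subseteq J$ is a clique and the null space of $\mathbf\Phi$ projects onto $\mathbb R^K$, then $k\geq|K|$.*

*Proof.* Apply Lemma 4.1 to the orthogonal projector $\mathbf Y_0$ onto the null space of $\mathbf\Phi$. The matrix $\mathbf\Delta=\mathbf Y-\mathbf Y_0$ has a nonnegative diagonal, and $\Delta_{ij}^2\leq\Delta_{ii}\Delta_{jj}$ on $\mathcal F$. With $z_i=D_{ii}\sqrt{\Delta_{ii}}$, we obtain

$$0\geq\langle\mathbf A,\mathbf\Delta\rangle-\langle\mathbf\Phi,\mathbf Y\rangle=\langle\mathbf D(\mathbf I+\mathbf E)\mathbf D,\mathbf\Delta\rangle\geq(1-\|\mathbf E\|_F)|z|^2.$$

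Thus $z=0$, and consequently $\mathbf Y(K)=\mathbf Y_0(K)\succ0$. □

From now on, $a_1,\ldots,a_m$ denote the columns of $\mathbf R^{1/2}$, and $b_i=a_i/|a_i|$. By (4.1),

$$|a_i|\geq1,\qquad|a_i-a_j|^2\geq2\ \ (i\neq j),\qquad\sum_ib_ib_i^{\mathrm T}\preceq\sum_ia_ia_i^{\mathrm T}\preceq\varepsilon^{-1}\mathbf I. \tag{4.4}$$

**5. Optimality of the Treewidth Bound.** Let $t\geq2$ and $\ell\geq1$. Form $\mathcal H$ from a clique of $t$ *hubs* and $\ell$ mutually nonadjacent *outer vertices*, each joined to all hubs. Define $\mathcal B_{t,\ell}=\mathcal H^{(\mu)}$ with $\mu=(2t+1)^2$.

This pattern has $O(t^3(t+\ell))$ vertices. Its treewidth is $t$: it has a $K_{t+1}$ minor, and a width-$t$ decomposition of $\mathcal H$ extends to it by adding bags of size 3.

THEOREM 5.1. *The following statements hold.*

*a) If $\varepsilon\geq60\,t^{4/3}\ell^{-1/3}$, then $\operatorname{rk}_\varepsilon(\mathcal B_{t,\ell})=t+1$. Moreover, for every tilt with margin $\varepsilon$, there are data for which all subsolutions have rank at least $t+1$.*

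*b) If $\varepsilon<\big(128(t+1)^2(t+\ell)\big)^{-1}$, then $\operatorname{rk}_\varepsilon(\mathcal B_{t,\ell})=2$.*

*Proof.* Part (b) follows from Theorem 3.4 with $\chi=t+1$, together with the presence of a fully known $2\times2$ submatrix. The upper bound in Part (a) is Lemma 3.5. For the lower bound, suppose that a tilt with margin $\varepsilon$ admits rank $k$, and set $\delta=\varepsilon/(100t)$.

We first select outer vertices that the tilt couples only weakly. Let $\mathbf R_h$ be the block of $\mathbf R$ on the hubs $1,\ldots,t$. The matrix $\mathbf O=[a_1\ \cdots\ a_t]\mathbf R_h^{-1/2}$ has orthonormal columns. Draw distinct outer vertices $v_0,\ldots,v_t$ uniformly, and let $\mathbf\Gamma$ be the Gram matrix of the columns of $[\mathbf O\ b_{v_0}\ \cdots\ b_{v_t}]$. By (4.4),

$$\mathbb E\|\mathbf\Gamma-\mathbf I\|_F^2\leq\frac{3t(t+1)}{\varepsilon(\ell-1)}\leq\frac{\delta^2}4.$$

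Fix a choice with $\|\mathbf\Gamma-\mathbf I\|_F\leq\delta/2$, so that $\|\mathbf\Gamma^{-1}-\mathbf I\|_F\leq\delta$. Let $J$ consist of the hubs and these outer vertices.

The decomposition required by Lemma 4.2 is preserved by positive diagonal congruence. We may therefore replace $\mathbf A$ by

$$\begin{bmatrix}\mathbf A_{11}&\mathbf A_{12}\\\mathbf A_{12}^{\mathrm T}&\mathbf A_{22}\end{bmatrix}=(\mathbf R_h^{-1/2}\oplus\mathbf I)\,\mathbf\Gamma^{-1}\,(\mathbf R_h^{-1/2}\oplus\mathbf I).$$

By (4.1), these blocks satisfy

$$\tfrac\varepsilon2\mathbf I\preceq\mathbf A_{11}\preceq2\mathbf I,\qquad\|\mathbf A_{12}\|_F\leq\delta,\qquad\|\mathbf A_{22}-\mathbf I\|_F\leq\delta.$$

Next, we construct $\mathbf\Phi$. Let $\mathbf\Phi_{22}$ have the same off-diagonal entries as $\mathbf A_{22}$, and give it the diagonal entry $2\delta$ at each of $v_1,\ldots,v_t$. Its block on these vertices is then at least $\delta\mathbf I$. Choose the diagonal entry at $v_0$ so that the Schur complement of this block vanishes. That entry lies in $[0,\delta]$.

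Thus $\mathbf\Phi_{22}=\mathbf G_2^{\mathrm T}\mathbf G_2$ for a $t\times(t+1)$ matrix $\mathbf G_2$ with $\|\mathbf G_2\|_F^2\leq(2t+1)\delta$, whose columns at $v_1,\ldots,v_t$ are independent. Define

$$\mathbf G_1=(\mathbf A_{11}-\tfrac\varepsilon2\mathbf I)^{1/2},\qquad\mathbf\Phi=[\mathbf G_1\ \mathbf G_2]^{\mathrm T}[\mathbf G_1\ \mathbf G_2].$$

The null space of $\mathbf\Phi$ projects onto $\mathbb R^K$ for the clique $K=\{1,\ldots,t,v_0\}$.

It remains to examine $\mathbf S=\mathbf A-\mathbf\Phi$. Its first diagonal block is $\frac\varepsilon2\mathbf I$. Its second is a diagonal matrix with entries at least $1-3\delta\geq1/2$. The remaining block corresponds to edges of $\mathcal H$, and

$$\|\mathbf S_{12}\|_F^2=\|\mathbf A_{12}-\mathbf G_1^{\mathrm T}\mathbf G_2\|_F^2\leq2\delta^2+4(2t+1)\delta\leq11t\delta.$$

Normalizing the diagonal gives $\mathbf S=\mathbf D(\mathbf I+\mathbf E)\mathbf D$ with $\|\mathbf E\|_F^2\leq8\|\mathbf S_{12}\|_F^2/\varepsilon\leq0.88$. Lemma 4.2 yields $k\geq t+1$. □

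**6. A Phase Transition in the Margin.** For $m\geq2$, let $\mathcal C_m=K_m^{(m^2)}$. In this pattern, every pair of rows shares $m^2$ columns, and the treewidth is $m-1$ when $m\geq3$.

THEOREM 6.1. *Suppose that a tilt $\mathbf Q$ with margin $\varepsilon$ admits rank $k$ on $\mathcal C_m$. Then:*

*a) $k+1\geq\sqrt{\varepsilon m/8}$.*

*b) $m\leq\big(10^5(k+1)^7(\varepsilon m)^{-3/2}\big)^k$.*

*c) If $\operatorname{rank}\{\mathbf Q\}\leq s$ with $s\geq1$, then $k+1\geq\varepsilon m/(2\sqrt s)$.*

*Proof.* Put $p=k+1$. We claim that any indices $i_1,\ldots,i_p$ satisfy

$$\sum_{c\neq c'}\langle b_{i_c},b_{i_{c'}}\rangle^2\geq\frac14. \tag{6.1}$$

Otherwise, the indices are distinct and the Gram matrix $\mathbf\Gamma$ of these vectors satisfies $\|\mathbf\Gamma^{-1}-\mathbf I\|_F<1$. Lemma 4.2 with $\mathbf\Phi=0$ and $K=J=\{i_1,\ldots,i_p\}$ would then give $k\geq p$.

For Part (a), define $\rho^2=8p^2/(\varepsilon m)$ and $I=\{i:|a_i|\leq\rho\}$. Suppose that at least $m/2$ indices lie outside $I$. By (4.4), a uniform sample from them satisfies $\mathbb E\,b_ib_i^{\mathrm T}\preceq\mathbf I/(4p^2)$. For $p$ independent samples, the left side of (6.1) would have mean less than $1/4$. Therefore $|I|>m/2$. In particular, $\rho\geq1$, which is Part (a).

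For Part (c), we may assume that $p\leq m$. The matrix $\mathbf R-\mathbf I$ has rank at most $s$ and norm at most $1/\varepsilon$, so $\sum_{i\neq j}\langle b_i,b_j\rangle^2\leq s/\varepsilon^2$. Averaging (6.1) over distinct indices gives $1/4\leq p^2s/(\varepsilon m)^2$, as required.

For Part (b), write $|x|_{\mathbf G}=(x^{\mathrm T}\mathbf Gx)^{1/2}$. Apply Lemma 4.1 to all $m$ rows and substitute $\mathbf Y=\mathbf R^{1/2}\mathbf G\mathbf R^{1/2}$. This shows that for every $\mathbf G_0\succeq0$, there is $\mathbf G\succeq0$ of rank at most $k$ with

$$\operatorname{trace}\{\mathbf G\}\leq\operatorname{trace}\{\mathbf G_0\},\qquad|x|_{\mathbf G}\geq|x|_{\mathbf G_0}\quad\text{for all }i,j\text{ and }x\in\operatorname{span}\{a_i,a_j\}. \tag{6.2}$$

We will use (6.2) to pack $|I|$ separated points into a ball in $\mathbb R^k$. Set

$$\gamma=\frac1{9p},\qquad\delta=\frac1{729p^3\rho^2},\qquad\theta=\frac{\delta^2}{2p^2},$$

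so that $\gamma=3\rho\sqrt{p\delta}$. Let $\mathcal W$ be the set of unit vectors $(a_i-a_j)/|a_i-a_j|$ for distinct $i,j\in I$.

*Claim: no distribution on $\mathcal W$ satisfies $\mathbb E\,ww^{\mathrm T}\preceq\theta\mathbf I$.*

Suppose that such a distribution exists. If $w\in\mathcal W$ comes from the pair $i,j$, then by (4.4) one of $a_i,a_j$ has inner product of modulus at least $1/\sqrt2$ with $w$. Rescale that vector to the form $w+z$, where $z\perp w$ and $|z|\leq\sqrt2\rho$. For $p$ independent samples $(w_c,z_c)$, the quantity

$$\sum_{c\neq c'}\Big(\langle w_c,w_{c'}\rangle^2+\frac{\langle z_c,w_{c'}\rangle^2}{2\rho^2}\Big)$$

has mean at most $2p^2\theta=\delta^2$. Fix an outcome for which it is at most $\delta^2$. The vectors $w_c$ are then independent, and the orthogonal projector $\mathbf\Pi$ onto their span satisfies

$$(1-\delta)\mathbf\Pi\preceq\sum_cw_cw_c^{\mathrm T}\preceq(1+\delta)\mathbf\Pi,\qquad|\mathbf\Pi z_c|\leq2\rho\delta\leq\gamma.$$

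Apply (6.2) with $\mathbf G_0=\mathbf\Pi$. Then $|w_c|_{\mathbf G}\geq1$ and

$$p\leq\sum_c|w_c|_{\mathbf G}^2\leq(1+\delta)\langle\mathbf\Pi,\mathbf G\rangle\leq(1+\delta)p.$$

It follows that $|w_c|_{\mathbf G}^2\leq1+p\delta$ and $\langle\mathbf I-\mathbf\Pi,\mathbf G\rangle\leq p\delta$. Splitting $z_c$ along $\mathbf\Pi$ and $\mathbf I-\mathbf\Pi$ gives

$$|z_c|_{\mathbf G}\leq2\rho\delta\sqrt p+\rho\sqrt{2p\delta}\leq\gamma.$$

Each $w_c+z_c$ is a multiple of a single $a_i$. Thus (6.2) also applies to $(w_c+z_c)\pm(w_{c'}+z_{c'})$. For $c\neq c'$, it gives

$$|w_c\pm w_{c'}|_{\mathbf G}\geq\sqrt{2-2\delta}-4\gamma\geq\sqrt2-5\gamma.$$

Squaring and using both signs, we obtain

$$2|w_c^{\mathrm T}\mathbf Gw_{c'}|\leq2p\delta+15\gamma\leq16\gamma<2/p.$$

The $p\times p$ matrix $(w_c^{\mathrm T}\mathbf Gw_{c'})$ is therefore strictly diagonally dominant. This contradicts $\operatorname{rank}\{\mathbf G\}\leq k$ and proves the claim.

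By the claim and the minimax theorem, there is $\mathbf G_0\succeq0$ of trace 1 with $|w|_{\mathbf G_0}^2\geq\theta$ for all $w\in\mathcal W$. Apply (6.2) to this matrix. The points $\mathbf G^{1/2}a_i$, $i\in I$, lie in a ball of radius $\rho$ and dimension at most $k$. Their mutual distances are at least $\sqrt{2\theta}=\delta/p$. Comparing volumes gives

$$m/2<|I|\leq(1+2p\rho/\delta)^k\leq(1459p^4\rho^3)^k.$$

Substituting the value of $\rho$ proves Part (b). □

COROLLARY 6.2. *There are absolute constants $c,C>0$ with the following property. For each fixed $\alpha>0$, all sufficiently large $m$, and $\varepsilon=m^{-\alpha}$, the number $\operatorname{rk}_\varepsilon(\mathcal C_m)$ satisfies the bounds below.*

| Exponent | Lower bound | Upper bound |
|---|---|---|
| $0<\alpha<1$ | $c\,m^{(1-\alpha)/2}$ | $C\,m^{1-\alpha}$ |
| $\alpha=1$ | $c\ln m/\ln\ln m$ | $C\ln m$ |
| $\alpha>1$ | $\max\{2,\frac{2}{3(\alpha-1)}\}$ | $2+\frac2{\alpha-1}$ |

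*Proof.* Orient the edges from columns to rows. Theorem 3.3 with $d=2$, $h=m$ and $n\leq m^4$ gives the first two upper bounds. Theorem 3.4 with $\chi=m$ and $k=2+\lfloor2/(\alpha-1)\rfloor$ gives the third.

The first two lower bounds follow from Parts (a) and (b) of Theorem 6.1, respectively. For $\alpha>1$, each of the finitely many integers $k$ with $3k(\alpha-1)<2$ violates Part (b) once $m$ is large. A fully known $2\times2$ submatrix gives the bound 2. □

Part (c) of Theorem 6.1 also shows that, for $d=2$ and tilts of rank $O(\ln n)$, the term $\varepsilon h$ in Theorem 3.3 is optimal up to a factor $O(\sqrt{\ln n})$.

The other lower bounds use only $\mathbf T\succ0$ and (4.1). They therefore apply to every fixed weighted nuclear norm $\|\mathbf P_1\mathbf W\mathbf P_2\|_*$ with invertible weights, provided that the condition number of $\mathbf P_1$ is at most $\varepsilon^{-1/2}$. To see this, take $\mathbf T$ to be a suitable positive multiple of $\mathbf P_1^{\mathrm T}\mathbf P_1\oplus\mathbf P_2\mathbf P_2^{\mathrm T}$.

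**7. Conclusions.** With auxiliary rows and columns, a data-independent tilt of the nuclear norm can come within a factor of 2 of the best rank guarantee on every pattern. In general, this requires an ill-conditioned objective. For any fixed margin, treewidth plus one is the exact worst-case guarantee for each treewidth $t\geq2$, even among patterns that always have rank-2 completions. Two quantitative gaps remain open: the range between the two thresholds in Theorem 5.1, and the exponent in the first row of Corollary 6.2.
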